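# One Wide Layer Suffices: Universal Approximation Below the Minimum Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum width for uniform universal approximation constrains only the widest layer of a network. We study how many layers must be that wide. For LeakyReLU, ELU and SELU networks with $m$ inputs and $n$ outputs, width $\max(2m+1,n)$ is known to suffice, and it is necessary when $n=2m$. We show that for $n=2m\ge4$ a single hidden layer of width $2m+1$ is enough, all others having width $2m$. For arbitrary $m$ and $n$, we lower the bound to $\max(\lceil(4m+4)/3\rceil,n)$ in every hidden layer but one, whose size is bounded in terms of $m$ alone. This is optimal when $3n\ge4m+4$. The proofs construct a fixed map through which every generic immersion factors, up to changes of coordinates and an arbitrarily small error.

## 1 Introduction

A deep narrow network has few neurons in each layer and as many layers as the target requires. A class of such networks has the Universal Approximation Property (UAP) if it approximates every continuous map uniformly on compact sets.

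The minimum width $w_{min}$ for the UAP can exceed both the input dimension $m$ and the output dimension $n$. The reason is geometric. If $m\le n$, a network of width $n$ with injective activations is a limit of injective maps, whereas the target may have a self-intersection that survives all small perturbations.

### 1.1 Why the Number of Wide Layers Is Important

Yang, Zhou and Zhou (2025) constructed such a target with the Poincaré–Miranda Theorem. They proved that $w_{min}(m,2m)=2m+1$ for LeakyReLU, ELU and SELU, so the upper bound $\max(2m+1,n)$ cannot be lowered in general.

The two halves of this equality say different things. The lower bound forces *one* layer to have $2m+1$ neurons. The upper bound gives $2m+1$ neurons to *every* layer, and the depth grows without bound with the target and the accuracy. A target can have arbitrarily many self-intersections, so one might expect the number of wide layers to grow as well. We show that it does not when $m\ge2$.

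### 1.2 Our Contributions

Table 1 compares our results with the known bounds.

- For $n=2m\ge4$, one extra neuron in the whole network restores the UAP at width $n$. The same holds for $n=2m-1$ with $m\ge4$ even (Theorem 12).
- For all $m,n$, width $\max(\lceil(4m+4)/3\rceil,n)$ suffices outside one layer of bounded size. That layer can be replaced by boundedly many layers of width $2m+1$ (Theorem 15).
- When $3n\ge4m+4$, the least width that suffices with boundedly many extra neurons is exactly $n$ (Theorem 16).
- For LeakyReLU and $m<n\le2m$, boundedly many extra neurons do not restore the UAP at width $n$ if they stay near the input or the output (Theorem 17).

*Table 1: Widths for uniform approximation in $C([0,1]^m,\mathbb R^n)$ with LeakyReLU, ELU or SELU.*

| Reference | Dimensions | Result |
|---|---|---|
| Hwang (2025); Yang et al. (2025) | all | $\max(2m+1,n)$ in every layer suffices |
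| Kim et al. (2024); Yang et al. (2025) | $m<n\le2m$ | some layer needs $n+1$ |
| Chu and Weinkove (2026) | $m\in\{2,3,4,7,8\}$ | some layer needs $m+\min(m,n)$ |
| **Theorem 12** | $n=2m\ge4$ | $n+1$ in one layer and $n$ elsewhere suffice |
| **Theorem 15** | all | $\max(\lceil(4m+4)/3\rceil,n)$ suffices outside one bounded layer |
| **Theorem 16** | all | $n-1$ with boundedly many extra neurons fails |

### 1.3 Related Work

Hanin and Sellke (2017) proved $m+1\le w_{min}\le m+n$ for ReLU. Further lower bounds are due to Johnson (2019), Park et al. (2021), Kim et al. (2024) and Chu and Weinkove (2026). For $L^p$ approximation by LeakyReLU networks, the minimum width is only $\max(m,n,2)$ (Cai, 2023). Closest to our method is Hwang (2025), who reduced uniform approximation to a problem about embeddings. These works bound the largest layer. We know of no earlier result on how many layers must exceed the output dimension.

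Several of our tools are classical. Enclosing the singular set in a cone goes back to Penrose, Whitehead and Zeeman (1961). Moving a set by shears is the method of Klee (1955) and Kaliman (1991). Neighborhoods induced by immersions appear in Lickorish and Siebenmann (1969). Our universal polyhedron is in the spirit of the classifying spaces of Rimányi and Szűcs (1998).

### 1.4 Notations

- **Cubes.** We write $D=[0,1]^m$. The norm $|\cdot|$ is the maximum norm, and $B(x,r)$ is its open ball.
- **Activations.** We write $\sigma_\beta$ for LeakyReLU with slope $\beta>0$ on the negative axis. Unless stated otherwise, a network uses any one of the families LeakyReLU, ELU and SELU. The parameter may change between layers, as in Yang et al. (2025).
- **Thin sets.** A set is *$k$-thin* if it is covered by countably many smooth images of manifolds of dimension at most $k$. Semialgebraic sets of dimension at most $k$ are $k$-thin.

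## 2 Preliminaries

### 2.1 Preliminaries on Deep Neural Networks

**Definition 1 (Excess of a Network).** If the hidden layers of a network have sizes $d_1,\dots,d_L$, its *excess* over $w\ge1$ is $\sum_i\max(d_i-w,0)$.

**Definition 2 (Minimum Excess and Bulk Width).** Let $e_{min}(m,n,w)$ be the least $E$ such that the networks of excess at most $E$ over $w$ are dense in $C(D,\mathbb R^n)$. It is $\infty$ if there is no such $E$. The *bulk width* $w_{bulk}(m,n)$ is the least $w$ for which $e_{min}(m,n,w)$ is finite.

Thus $w_{min}(m,n)$ is the least $w$ with $e_{min}(m,n,w)=0$. By rescaling and the Tietze theorem, density on $D$ is equivalent to density on every compact set.

**Theorem 3 (Known Results on Narrow Networks).**

1. (Hwang, 2025.) Smooth diffeomorphisms of $\mathbb R^w$ and smooth embeddings $D\to\mathbb R^w$ can be approximated uniformly on compact sets by LeakyReLU networks of width $w$.
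2. (Hwang, 2025; Yang et al., 2025.) We have $w_{min}(m,n)\le\max(2m+1,n)$.
3. (Kim et al., 2024; Yang et al., 2025.) If $m<n\le2m$, some $g^*\in C(D,\mathbb R^n)$ is not a uniform limit of injective continuous maps, and $w_{min}(m,n)>n$.

**Proposition 4 (From Factorizations to Networks).** *Let $n\le w$ and let $G:\mathbb R^w\to\mathbb R^w$. Suppose that the maps*
$$H\circ G\circ e,\qquad H\text{ a diffeomorphism of }\mathbb R^w,\quad e:D\to\mathbb R^w\text{ a smooth embedding},\tag{1}$$
*are dense in $C(D,\mathbb R^w)$. Suppose also that on each compact set, $G$ is computed by a LeakyReLU network with hidden layer sizes $(k_1,\dots,k_t)$. Then the networks with hidden layer sizes $(w,\dots,w,k_1,\dots,k_t,w,\dots,w)$ are dense in $C(D,\mathbb R^n)$.*

**Proof.** Pad the target with zero coordinates and approximate it by a map (1). Approximate $e$ and $H$ by Theorem 3(1), and discard the last $w-n$ outputs. Adjacent affine maps merge, so no further hidden layers arise. This proves the claim for LeakyReLU.

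As $\delta\downarrow0$, we have $ELU_\beta(\delta x)/\delta\to\sigma_\beta(x)$ locally uniformly. Hence the claim holds for ELU with the same layer sizes. The SELU family contains the ELU family. ∎

### 2.2 Properties of Generic Maps

From here through Lemma 14, and in the Appendix, we assume
$$\frac{4m+4}{3}\le w\le2m,\qquad s:=2m+1-w.\tag{2}$$
Then $s\ge1$ and $2s+2\le w$.

**Lemma 5 (General Position).** *If $Q\subset\mathbb R^a\times\mathbb R^b$ is $(a-1)$-thin, then almost every $A\in\mathbb R^{a\times b}$ satisfies $u+Av\ne0$ for all nonzero $(u,v)\in Q$.*

**Proof.** Only $v\ne0$ matters. Take one of the smooth parametrizations $t\mapsto(u(t),v(t))$ covering $Q$. The pairs $(t,A)$ with $v(t)\ne0$ and $u(t)+Av(t)=0$ form a manifold of dimension less than $ab$. Its projection to $\mathbb R^{a\times b}$ has measure zero. ∎

**Lemma 6 (Moving a Thin Set).** *If $Y\subset\mathbb R^w$ is compact and $s$-thin, every continuous $\phi:Y\to\mathbb R^w$ is a uniform limit of restrictions of diffeomorphisms of $\mathbb R^w$.*

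**Proof.** We may assume that $\phi$ is polynomial. Let $\alpha$ be an invertible linear map, and let $\psi$ be $\phi$ plus a small linear map. Since $2s<w-1$, we can apply Lemma 5 to differences over pairs of points of $Y$. For almost all choices of the two linear maps, each map
$$(\psi_1,\dots,\psi_{i-1},\alpha_{i+1},\dots,\alpha_w):Y\to\mathbb R^{w-1},\qquad1\le i\le w,$$
is then injective. So $\psi_i-\alpha_i$ is a continuous function $g_i$ of these $w-1$ coordinates.

Extend $g_i$ continuously to $\mathbb R^{w-1}$. Let $P_i$ be the shear that adds $g_i$ of the other coordinates to the $i$-th coordinate. Then $P_w\circ\dots\circ P_1\circ\alpha=\psi$ on $Y$. Approximating each $g_i$ by a polynomial makes the shears smooth diffeomorphisms. ∎

**Definition 7 (Generic Map).** A polynomial map $f:D\to\mathbb R^w$ is *generic* if:

1. it is an immersion;
2. the images of $df_z$ and $df_{z'}$ span $\mathbb R^w$ whenever $z\ne z'$ and $f(z)=f(z')$;
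3. every point has at most three preimages, and at most two if $2w>3m$.

**Lemma 8 (Density of Generic Maps).** *Generic maps are dense in $C(D,\mathbb R^w)$.*

**Proof.** Since $m<w$, every continuous map $\mathbb R^m\to\mathbb R^w$ can be approximated uniformly by smooth immersions (Hirsch, 1959). Immersions with normal crossings are dense among immersions (Golubitsky and Guillemin, 1973, Chapter III). For these, condition 2 holds, and the $k$-tuples of distinct points with a common image form a manifold of dimension $km-(k-1)w$. Since $4m<3w$, condition 3 follows.

All maps $C^1$-close to a given immersion of $D$ are injective on sets of a fixed small diameter. By compactness, the three conditions are therefore jointly $C^1$-open, and we may pass to a polynomial. ∎

To a generic $f$ we associate its double pairs, its singular set, and the cone over that set:
$$Z=\{(z,z')\in D^2:z\ne z',\ f(z)=f(z')\},\qquad S=\{z:(z,z')\in Z\text{ for some }z'\},$$
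$$C=\{tz:z\in S,\ 0\le t\le1\}\cup\{0\}.$$
These sets are semialgebraic, and they are compact because $f$ is an immersion. Condition 2 gives $\dim S\le\dim Z\le2m-w=s-1$. Hence $\dim f(S)\le s-1$ and $\dim f(C)\le s$.

The next lemma shows that only a neighborhood of $C$ matters.

**Lemma 9 (Shrinking the Cube).** *For every neighborhood $O$ of $C$ in $D$, there are a smooth embedding $r:D\to O$ and a diffeomorphism $H_1$ of $\mathbb R^w$ with $H_1\circ f=f\circ r$.*

**Proof.** We may assume that $O=\{z\in D:\operatorname{dist}(z,C)<\eta\}$, which is star-shaped about $0$. Choose a smooth $\chi:\mathbb R^m\to[0,1]$ that vanishes near $C$ and equals $1$ on $D\setminus O$. Let $r_t$ be the flow of $V(z)=-\chi(z)z$. It preserves $D$ and $O$ for $t\ge0$, and it contracts exponentially on $D\setminus O$. So $r_T(D)\subset O$ for some $T$.

We claim that some smooth, compactly supported vector field $V'$ on $\mathbb R^w$ satisfies $V'(f(z))=df_zV(z)$ for all $z\in D$. Near a point of $f(S)$ the zero field works, because nearby points have all their preimages near $S$. Any other point of $f(D)$ has a single preimage, and a smooth local left inverse of $f$ defines the field near it. A partition of unity proves the claim.

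Take $r=r_T$, and let $H_1$ be the time-$T$ flow of $V'$. ∎

## 3 Bulk Width for Universal Approximation

Subsection 3.1 gives a criterion for a generic map to be a limit of maps (1). In Subsection 3.2 we apply it to an explicit $G$ and obtain
$$e_{min}(m,2m,2m)=1\qquad(m\ge2).$$
Subsection 3.3 constructs a suitable $G$ for the whole range (2). With the lower bound of Subsection 3.4, this yields
$$n\le w_{bulk}(m,n)\le\max\left(\left\lceil\frac{4m+4}{3}\right\rceil,n\right).$$

### 3.1 Factorization through a Fixed Map

The diffeomorphism $H$ in (1) may magnify errors arbitrarily, while $G$ must stay fixed. We deal with this by inverting $G$ locally, so that $e$ absorbs the error.

**Definition 10 (Invertibility along a Set).** Let $X\subset\mathbb R^w$ be homeomorphic to a compact polyhedron, and let $\rho,c>0$. A map $G:\mathbb R^w\to\mathbb R^w$ is *$(\rho,c)$-invertible along $X$* if it is a locally uniform limit of smooth maps $G_k$ such that, for every $x\in X$,

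- $G_k$ maps $B(x,2\rho)$ diffeomorphically onto an open set;
- $G_k(B(x,\rho))\supset B(G(x),c)$.

**Lemma 11 (Sufficient Conditions for Factorization).** *Let $G$ be $(\rho,c)$-invertible along $X$, and let $f$ be generic. Suppose that continuous maps $a:C\to X$ and $b:C\to\mathbb R^w$ satisfy:*

1. *$|G\circ a-b|<c$ on $C$;*
2. *$b(z)=b(z')$ and $|a(z)-a(z')|\ge2\rho$ for all $(z,z')\in Z$.*

*Then $f$ is a uniform limit of maps of the form (1).*

**Proof.** By condition 2 and compactness, $b=\phi\circ f$ for a continuous map $\phi$ on $f(C)$. This set is $s$-thin, so Lemma 6 gives a diffeomorphism $h$ with $|h\circ f-G\circ a|<c$ on $C$. Polyhedra are absolute neighborhood retracts. Thus $a$ extends to a continuous map $O\to X$, where $O$ is an open neighborhood of $C$ in $D$ on which the inequality persists.

For $z\in O$, let $e_k(z)$ be the unique point of $B(a(z),\rho)$ with
$$G_k(e_k(z))=h(f(z)).$$
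For $z$ near $z_0$, this point lies in $B(a(z_0),2\rho)$. So locally $e_k$ is $h\circ f$ followed by a smooth inverse of $G_k$, and it is a smooth immersion.

It is also injective. If $e_k(z)=e_k(z')$ with $z\ne z'$, then $(z,z')\in Z$ and $|a(z)-a(z')|<2\rho$, contrary to condition 2.

Take $r$ and $H_1$ from Lemma 9, and put $H=(h\circ H_1)^{-1}$. Each $e_k\circ r$ is a smooth embedding of $D$, and
$$f=H\circ G_k\circ(e_k\circ r).$$
The map $H$ does not depend on $k$, and all $e_k$ take values in one bounded set. Therefore $H\circ G\circ(e_k\circ r)\to f$ uniformly. ∎

### 3.2 Networks with One Extra Neuron

**Theorem 12 (One Extra Neuron).** *Let $n=2m$ with $m\ge2$, or let $n=2m-1$ with $m\ge4$ even. Then the networks with hidden layer sizes*
$$(n,\dots,n,\ n+1,\ n,\dots,n)$$
*are dense in $C(D,\mathbb R^n)$, and $e_{min}(m,n,n)=1$.*

**Proof.** Put $w=n$. Then (2) holds and $2w>3m$.

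*Step 1: the wide layer.* We use a piecewise linear version of the Whitney cusp:
$$G(y)=(g(y_1,y_2),y_2,\dots,y_w),\qquad g=2\sigma_{1/4}(y_1+y_2)-\sigma_{1/4}(y_1-y_2).$$
On a compact set, one hidden layer of $w+1$ neurons computes $G$. Two neurons compute $g$, and large biases keep the other $w-1$ in their linear range.

Let $X$ be the polygonal arc in the $(y_1,y_2)$-plane with successive vertices
$$x^-=(-3,-1),\qquad(-3,1),\qquad(3/2,1),\qquad x^+=(3/2,-1).$$
Since $g(x^-)=g(x^+)=-3/2$, we have $G(x^-)=G(x^+)$.

The arc has distance $1/4$ from the wedge $\{y_2\le-|y_1|\}$. Outside this wedge, $\partial_1g\ge1/4$ and $|\partial_2g|\le3$ almost everywhere. Fine mollifications of $g$ obey the same bounds within distance $1/5$ of $X$. So $G$ is $(\rho,c)$-invertible along $X$ with $\rho=1/10$ and $c=1/200$, because $c+3c<\rho/4$.

*Step 2: splitting the singular set.* Let $f$ be generic, and let $\tau(z,z')=(z',z)$. We claim that $Z=Z^+\sqcup\tau Z^+$ for a compact set $Z^+$. This is clear for $w=2m$, when $Z$ is finite.

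For $w=2m-1$ we use a classical orientation argument. The set $Z$ lies in the curve formed by the regular zeros of $f(z)-f(z')$ in $\mathbb R^{2m}$. This curve is oriented as a preimage, and $\tau$ acts freely on it and multiplies its orientation by $(-1)^{m+w}=-1$. An orientation-reversing homeomorphism of a line or circle has a fixed point, so $\tau$ preserves no component. Choosing one component from each exchanged pair proves the claim.

Since $f$ has no triple points, the projection $Z\to S$ is bijective. Hence $S$ is a disjoint union of compact sets $S^+$ and $S^-$, and every double pair has one point in each.

*Step 3: factorization.* Urysohn's lemma gives a continuous $a:C\to X$ equal to $x^\pm$ on $S^\pm$. With $b=G\circ a$, both conditions of Lemma 11 hold. Lemma 8 and Proposition 4 now give density. Theorem 3(3) excludes excess zero. ∎

### 3.3 Networks with One Wide Layer

For smaller $w$, the double pairs need not split, and triple points may occur. We replace the arc by a polyhedron that accommodates every pattern of self-intersections.

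**Lemma 13 (A Universal Pattern of Self-intersections).** *There are a compact $s$-dimensional polyhedron $U$ and a piecewise linear map $q:U\to\mathbb R^w$, depending only on $m$ and $w$, with the following properties.*

1. *The set $R=\{(u,u'):u\ne u',\ q(u)=q(u')\}$ is a compact polyhedron of dimension at most $s-1$.*
2. *For every generic $f$, there is a continuous $\kappa:C\to U$ with $(\kappa(z),\kappa(z'))\in R$ for all $(z,z')\in Z$.*

**Proof.** See Appendix A.1. ∎

**Lemma 14 (A Network for the Universal Pattern).** *There are a topological embedding $j:U\to\mathbb R^w$, constants $\rho,c>0$, a matrix $A\in\mathbb R^{w\times s}$, and a $\sigma_{1/4}$-network $\nu:\mathbb R^w\to\mathbb R^s$ with one hidden layer, such that:*

1. *$G(y)=y-A\nu(y)$ is $(\rho,c)$-invertible along $j(U)$;*
2. *$|G\circ j-q|<c$ on $U$;*
3. *$|j(u)-j(u')|\ge2\rho$ for all $(u,u')\in R$.*

**Proof.** See Appendix A.2. ∎

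**Theorem 15 (One Wide Layer).** *For every $m$ there is a constant $K(m)$ with the following property. If $\max((4m+4)/3,n)\le w\le2m$, then each of these classes is dense in $C(D,\mathbb R^n)$:*

1. *networks whose hidden layers have width $w$, except for one layer of width at most $K(m)$;*
2. *networks whose hidden layers have width $w$, except for at most $K(m)$ consecutive layers of width $2m+1$.*

*Consequently, $w_{bulk}(m,n)\le\max(\lceil(4m+4)/3\rceil,n)$ for all $m$ and $n$.*

**Proof.** Take $G$ from Lemma 14. For a generic $f$, Lemma 11 applies with $a=j\circ\kappa$ and $b=q\circ\kappa$. By Lemma 8, the maps (1) are dense. By Proposition 4, it remains to compute $G$ on compact sets. Write
$$\nu(y)=v_0+\sum_{i=1}^Nv_i\,\sigma_{1/4}(\ell_i(y)),$$
where $v_i\in\mathbb R^s$ and the $\ell_i$ are nonconstant affine functions. One hidden layer of $w+N$ neurons computes $G$, which gives the first class.

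For the second class, keep a state $(y,t)\in\mathbb R^{w+s}=\mathbb R^{2m+1}$, starting from $t=v_0$. For each $i$, make an invertible affine change so that $\ell_i(y)$ is the first coordinate. Apply $\sigma_{1/4}$ to that coordinate, add $v_i$ times the result to $t$, and recover $\ell_i(y)$ by applying $\sigma_4=\sigma_{1/4}^{-1}$. Large biases keep the other coordinates in the linear range. After $2N$ layers, output $y-At$.

The number $N$ depends only on $m$ and $w\le2m$, which gives $K(m)$. For the last assertion, widths above $2m$ are covered by Theorem 3(2). ∎

For example, maps $\mathbb R^8\to\mathbb R^8$ require a layer of width $16$ (Chu and Weinkove, 2026). By Theorem 15, all hidden layers but one can have width $12$.

### 3.4 Limits of the Improvement

**Theorem 16 (Exact Bulk Width).** *We always have $w_{bulk}(m,n)\ge n$. Hence $w_{bulk}(m,n)=n$ whenever $3n\ge4m+4$.*

**Proof.** Fix $w<n$ and $E$. Restrict a network of excess at most $E$ over $w$ to an edge of $D$, so that its input is one-dimensional. Let $\Psi$ be the part of the network after the last input or hidden layer of size at most $w$. Then $\Psi$ has at most $E$ hidden layers, each of size at most $w+E$. There are finitely many such architectures. Let $P$ bound their numbers of parameters, including those of the activations.

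For $k>P$, consider the set of all tuples $(\Psi(y_1),\dots,\Psi(y_k))\in\mathbb R^{nk}$, as $\Psi$ and the $y_i$ vary. It is definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, neither definable maps nor closures increase dimension (van den Dries, 1998, Chapter 4). So the closure of this set has dimension at most $P+wk<nk$.

Choose a tuple outside the closure. A target taking these values at $k$ points of the edge cannot be approximated. The equality follows from Theorem 15. ∎

Our constructions place a deep narrow network on each side of the wide layer. For LeakyReLU, both sides must be deep.

**Theorem 17 (Position of the Wide Layers).** *Let $m<n\le2m$ and $k\ge n$. Consider the LeakyReLU networks whose first $k$ and last $k$ hidden layers have width at most $k$, and whose other hidden layers have width at most $n$. They are not dense in $C(D,\mathbb R^n)$.*

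**Proof.** Pad all layers to their allowed widths, and write the network as $\Psi_3\circ\Psi_2\circ\Psi_1$. Here $\Psi_1:\mathbb R^m\to\mathbb R^n$ and $\Psi_3:\mathbb R^n\to\mathbb R^n$ have bounded size, and $\Psi_2$ has width $n$. If the depth is at most $2k$, take $\Psi_2=\Psi_3=\mathrm{id}$. After an arbitrarily small generic change of the weights, $\Psi_2$ and all affine pieces of $\Psi_1$ and $\Psi_3$ are injective.

For some $N$ depending only on $k,m,n$, the boundaries of the pieces of $\Psi_1$ lie in $N$ hyperplanes of $\mathbb R^m$. Likewise, $\Psi_3$ maps the boundaries of its pieces into $N$ hyperplanes of $\mathbb R^n$.

Choose small disjoint closed cubes $D_i\subset D$ and small open cubes $B_i\subset\mathbb R^n$, for $1\le i\le2nN+1$. Center them at points in general position, so that no hyperplane meets more than $n$ cubes of either family. Let $f$ be continuous and map each $D_i$ into $B_i$ by a rescaled copy of $g^*$ from Theorem 3(3).

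For any network as above, there is an $i$ such that both $D_i$ and $B_i$ miss its hyperplanes. Then $\Psi_2\circ\Psi_1$ is injective on $D_i$. If the network is close to $f$, it maps $D_i$ into $B_i$. The connected set $\Psi_2(\Psi_1(D_i))$ then lies in a single piece of $\Psi_3$, so the network is injective on $D_i$. By the choice of $g^*$, its distance from $f$ is bounded below by a positive constant. ∎

## 4 Discussion

When $3n\ge4m+4$, the bulk width for uniform approximation is $n$, the same as the minimum width for $L^p$ approximation. In this range, self-intersections cost a bounded number of neurons in total, whatever the target and the accuracy. The lower bound of Kim et al. and Yang et al. therefore cannot be extended to an unbounded number of layers. For $n=2m\ge4$, it cannot even be extended to two.

We have not determined the bulk width when $3n<4m+4$, a range that includes planar curves. The assumption $3w\ge4m+4$ is used in full only in Lemma 6, and we do not know whether the ratio $4/3$ is a true threshold. We also give no estimate of $K(m)$ or of the depth of the narrow parts.

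## Appendix A. Proofs

Both proofs use the following observation. Let $g$ be a continuous map from a compact metric space to $\mathbb R^w$. Suppose that distinct points with the same image are at distance at least $3\delta>0$. By compactness, there is $\eta>0$ such that
$$|g(x)-g(x')|<\eta\quad\Longrightarrow\quad d(x,x')<\delta\ \text{ or }\ d(x,x')>2\delta.\tag{3}$$
If $V\subset\mathbb R^w$ has diameter less than $\eta$, the relation $d(x,x')<\delta$ is therefore an equivalence relation on $g^{-1}(V)$. We call its classes the *sheets* over $V$. They are relatively open, and $g$ is injective on each.

### A.1 Proof of Lemma 13

*Construction of $U$.* Call the elements of $\{0,\dots,s\}$ colors. Take one simplex with vertex set $I$ for each triple $(I,\mathcal P,B)$, where

- $I$ is a nonempty set of colors;
- $\mathcal P$ is a partition of $I\times\{1,2,3\}$;
- $B$ is a block of $\mathcal P$ with exactly one element of each color in $I$.

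For nonempty $J\subset I$, identify the face spanned by $J$ with the simplex whose triple is obtained by restriction to $J\times\{1,2,3\}$. The result is a compact $s$-dimensional polyhedron $U$.

Next identify $(I,\mathcal P,B)$ with $(I,\mathcal P,B')$ whenever $|I|\le s$. This is compatible with the faces and gives another compact $s$-dimensional polyhedron. It embeds piecewise linearly in $\mathbb R^w$, because $w\ge2s+1$. Let $q$ be the quotient map followed by this embedding.

Distinct blocks $B,B'$ are disjoint, so they remain distinct on every face. Hence $R$ is a finite union of closed simplices of dimension at most $s-1$. This proves property 1.

*Construction of $\kappa$.* Apply (3) to $f|_C$, which is possible because $Z$ is compact. Decrease $\eta$ so that there are at most three sheets over any set of diameter less than $\eta$. If this were impossible, a limit would give four distinct points with one image.

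The semialgebraic set $f(C)$ has a triangulation with $f(S)$ as a subcomplex (Bochnak et al., 1998, Theorem 9.2.1). Subdivide until all simplices have diameter less than $\eta/4$. Then subdivide barycentrically, and color each vertex by the dimension of the simplex whose barycenter it is. The vertices of each simplex now have distinct colors. For every vertex, label the sheets over its closed star by distinct elements of $\{1,2,3\}$.

Let $\Delta$ be a closed simplex with color set $I$. A pair $(i,k)$ names the sheet labeled $k$ over the star of the vertex of $\Delta$ of color $i$, if that sheet exists. The union of these stars has diameter less than $\eta$. Define $\mathcal P_\Delta$ by grouping pairs whose sheets lie in a common sheet over this union. Pairs that name no sheet are singletons. Two sheets are grouped exactly when they contain points at distance less than $\delta$, so these partitions are compatible with passage to faces.

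A point $z\in C$ with $f(z)\in\Delta$ lies in exactly one sheet over each of these stars. The corresponding pairs form a block $B(z)$ of $\mathcal P_\Delta$, with one element of each color in $I$. Let $\kappa(z)$ be the point of the simplex $(I,\mathcal P_\Delta,B(z))$ that has the barycentric coordinates of $f(z)$. The block $B(z)$ is locally constant on $C\cap f^{-1}(\Delta)$, and the definitions agree on faces. Thus $\kappa$ is continuous.

If $(z,z')\in Z$, their common image lies in a simplex of $f(S)$, which has at most $s$ vertices. The two points lie in different sheets, so $B(z)\ne B(z')$. Hence $(\kappa(z),\kappa(z'))\in R$. ∎

### A.2 Proof of Lemma 14

*Step 1: extending $q$ to a local diffeomorphism.* Since $R$ is compact, (3) applies to $q$. For each $u\in U$, take a copy of the cube $B(q(u),\eta/2)$. Whenever $d(u,u')<\delta$, glue the two copies by the identity along the whole intersection of the cubes. By (3), this defines an equivalence relation.

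Let $M$ be the quotient and $\pi:M\to\mathbb R^w$ the natural map. The cubes are charts with identity transition maps. Distinct points with the same image lie in disjoint charts, so $M$ is Hausdorff. The charts indexed by a countable dense subset of $U$ cover $M$. Thus $M$ is a smooth $w$-manifold and $\pi$ is a local diffeomorphism.

Sending $u$ to the center of its cube is injective, and in the charts it locally agrees with $q$. We use this map to regard $U$ as an $s$-thin subset of $M$, with $\pi|_U=q$. The set $R\subset M\times M$ is $(s-1)$-thin.

*Step 2: placing a neighborhood of $U$ in $\mathbb R^w$.* Embed $M$ smoothly in some Euclidean space. By Lemma 5, composing with a generic linear map gives a smooth $\theta:M\to\mathbb R^s$ with $\theta(u)\ne\theta(u')$ for all $(u,u')\in R$. So $(\pi,\theta)$ is injective on $U$.

Since $2s<w$, Lemma 5 also applies to
$$\{(\pi(u)-\pi(u'),\ \theta(u)-\theta(u')):u,u'\in U\}.$$
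It gives arbitrarily small matrices $A$ for which $j=\pi+A\theta$ is injective on $U$. For small $A$, the differential of $j$ is invertible along the compact set $U$. Hence $j$ maps a neighborhood of $U$ diffeomorphically onto an open set $\Omega\subset\mathbb R^w$. On $\Omega$ define
$$\vartheta=\theta\circ j^{-1},\qquad F=\pi\circ j^{-1}=\mathrm{id}-A\vartheta.$$
Then $F$ is a local diffeomorphism and $F\circ j=q$ on $U$.

*Step 3: choosing the constants.* Put $X=j(U)$. Choose $\rho$ so small that property 3 holds, the closed $3\rho$-neighborhood $X'$ of $X$ lies in $\Omega$, and
$$\|dF_x^{-1}dF_y-\mathrm{Id}\|\le1/4\qquad(x\in X,\ y\in B(x,2\rho)).$$
Let $\Lambda=\max_{x\in X}\|dF_x^{-1}\|$ and $c=\min(1/4,\rho/6)/\Lambda$.

Suppose that $x\in X$, and that a smooth map $F'$ and its derivative are within $c$ of those of $F$ on $B(x,2\rho)$. Then $\|dF_x^{-1}dF'_y-\mathrm{Id}\|\le1/2$ there. By the contraction principle, $F'$ maps this cube diffeomorphically onto an open set, and
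$$F'(B(x,\rho))\supset B\big(F'(x),\rho/(2\Lambda)\big)\supset B(F(x),2c).\tag{4}$$

*Step 4: replacing $\vartheta$ by a network.* On $X'$, approximate $\vartheta$ in the $C^1$ norm by a polynomial map. Every polynomial is a sum of one-variable polynomials in linear forms. Fine piecewise linear interpolation approximates each of these together with its derivative. On a bounded interval, such an interpolant is a constant plus a linear combination of translates of $\sigma_{1/4}$.

We thus obtain a network $\nu$ with one hidden layer such that $G=\mathrm{id}-A\nu$ satisfies $|G-F|<c/2$ on $X'$, and $\|dG-dF\|<c/2$ almost everywhere on $X'$. This gives property 2. All sufficiently fine mollifications $G_k$ of $G$ satisfy the hypothesis on $F'$ in Step 3 for every $x\in X$. Since $B(G(x),c)\subset B(F(x),2c)$, property 1 follows from (4). ∎
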